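# A Square-Root Law for Batch Information Gathering in Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much is lost by measuring the leaves of a game tree in batches rather than one at a time. We consider expecti-mini-max trees whose leaf utilities are independent, with known distributions of finite variance. Measurements are perfect and each costs at least 1. We analyze one rule: in each round, measure every leaf whose *influence* per unit cost exceeds a threshold. The rule comes within $\epsilon\sigma$ of the best sequential policy of expected cost $B$, using $O(\sqrt B/\epsilon)$ batches of total expected cost $O(B^2/\epsilon^2)$. Here $\sigma$ bounds the standard deviation of the sum of the values of the root moves. Neither bound depends on the size or depth of the tree. With only $r$ batches and fixed $\epsilon$, expected cost $B^3 2^{O(\sqrt B/r)}$ suffices. For small fixed $\epsilon$, cost $2^{\Omega(\sqrt B/r)}$ is necessary on some MIN-MAX trees. Thus polynomial overhead takes $\Theta(\sqrt B/\log B)$ batches in the worst case. For bounded utilities, the rule can be approximated in time polynomial in the tree size and its own budget, and it extends to rollouts with a known noise model.

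## 1 INTRODUCTION

Rational metareasoning [Russell and Wefald, 1991] selects computations by their value of information (VOI), and has led to effective selection rules for Monte-Carlo tree search (MCTS) [Hay *et al.*, 2012; Sezener and Dayan, 2020]. Its ideal is the optimal *sequential* policy, which chooses each measurement after seeing all earlier results. Practical rules approximate that ideal myopically, and they can stop too early when several leaves must conspire to change the decision. Shperberg *et al.* [2017] therefore proposed measuring sets of leaves with a high *batch value of perfect information*. Their heuristics for finding such sets work well in experiments, but carry no guarantee.

Two questions remain. Can good batches be found efficiently? And how many batches does it take to do as well as sequential measurement? Results on limited adaptivity under submodularity [Esfandiari *et al.*, 2021] do not apply, because VOI in game trees is not submodular. The obvious method is to prepare for every outcome of the next $B/r$ sequential measurements. With $r$ batches it costs about $r2^{B/r}$, even for two-valued leaves.

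We answer both questions for independent leaves, up to an additive error and a polynomial factor in cost. First, we show that a threshold rule replaces the exponent $B/r$ by $O(\sqrt B/r)$ at any fixed accuracy, on every tree and for all leaf distributions of finite variance (Section 3). With $O(\sqrt B)$ batches, its cost is only quadratic in $B$. Second, we show that no policy achieves a smaller order of exponent in the worst case (Section 4). Finally, for bounded utilities, we implement the rule by sampling and replace perfect measurements by rollouts (Section 5).

The closest earlier results concern monotone Boolean functions. Blanc *et al.* [2020a; 2020b] analyze greedy querying by influence. Their agnostic guarantee amounts to a roughly quadratic overhead in queries, which are made one at a time. For a monotone function of fair bits that is *computed* with $B$ queries, O'Donnell and Servedio [2007] obtain an approximation depending on $2^{O(\sqrt B)}$ bits, using the theorem of Friedgut [1998]. This is a one-batch result. In game search, the budget is usually far too small to compute the value of the tree. We know of no earlier bound of order $\sqrt B$ on the number of batches in this setting, nor of the trade-off for general $r$.

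## 2 BACKGROUND

We need a model of information gathering, the notion of influence, and two analytic tools.

### 2.1 INFORMATION GATHERING IN GAME TREES

A game tree has MAX, MIN and CHANCE nodes, and leaves $1,\dots,n$. The root is a MAX node with $m$ moves. The leaf utilities $X_1,\dots,X_n$ are independent, with known distributions of finite variance. Let $f_a(X)$ be the expecti-mini-max value of move $a$. Measuring leaf $i$ costs $c_i\ge1$ and reveals $X_i$.

A *policy*, possibly randomized, measures some leaves and then picks a move $A$. Its *value* is $E f_A(X)$, and its *cost* is its expected total measurement cost. An *$r$-batch policy* measures at most $r$ sets of leaves, each chosen using the results from the earlier sets. A *sequential policy* measures leaves one at a time. Let $OPT(B)$ be the supremum of the values of sequential policies of cost at most $B$.

Shperberg *et al.* [2017] score a batch by substituting means for the unmeasured leaves. We instead score every policy by the true expected utility of its move.

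Define
$$F=\sum_{a=1}^m f_a ,$$
and let $\sigma>0$ be any number with $\operatorname{Var}F\le\sigma^2$. For utilities in $[0,1]$, one may take $\sigma=m/2$.

Our upper bound uses only that each $f_a$ is square-integrable and nondecreasing in every leaf. It therefore also covers game graphs with transpositions. Monotonicity has two immediate consequences. If $x$ and $x'$ differ in one leaf, then
$$|f_a(x)-f_a(x')|\le|F(x)-F(x')|\quad\text{for all }a. \tag{1}$$
Also, nondecreasing functions of independent variables are nonnegatively correlated [Harris, 1960], so
$$\sum_a\operatorname{Var}f_a\le\operatorname{Var}F. \tag{2}$$

### 2.2 INFLUENCE

Write $X_i=q_i(U_i)$, where $q_i$ is the quantile function and the $U_i$ are independent and uniform on $[0,1]$. We regard $f_a$ and $F$ as nondecreasing functions of $U$. In the analysis, a measurement reveals $U_i$. This changes no posterior distribution of the move values.

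Let $U^{(i)}$ be $U$ with coordinate $i$ redrawn. The *influence* of leaf $i$ is
$$I_i=E|F(U)-F(U^{(i)})|=2E[(2U_i-1)F(U)].$$
The equality holds because $F$ moves in the same direction as coordinate $i$. The functions $\sqrt3(2U_i-1)$ are orthonormal and have mean zero. Bessel's inequality thus gives, for every set $H$ of leaves,
$$\sum_{i\in H}I_i^2\le\tfrac43\operatorname{Var}E[F\mid U_H]. \tag{3}$$

### 2.3 NOISE AND INTERPOLATION

As in [Bourgain *et al.*, 1992], we identify a uniform variable with its binary digits, which are independent fair bits. A *$\theta$-noisy copy* is obtained by redrawing each digit independently with probability $\theta$. We use two standard theorems.

**Hypercontractivity** (see [O'Donnell, 2014, Chapters 9 and 10]). If $U'$ is a $\theta$-noisy copy of a uniform vector $U$ and $1-\theta\le1/3$, then
$$E[g(U)h(U')]\le\|g\|_{4/3}\|h\|_{4/3}.$$
The usual statement for finitely many bits extends to all digits by martingale convergence.

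**Hadamard's three-circles theorem.** Let $G$ be continuous on $1\le|w|\le e^{s_0}$ and analytic in the interior. Suppose $|G|\le\eta$ on the inner circle and $|G|\le\kappa$ on the outer circle. Then $|G(w)|\le\eta^{1-s/s_0}\kappa^{s/s_0}$ whenever $|w|=e^s$ with $0\le s\le s_0$.

## 3 THRESHOLD BATCHES

Algorithm 1 defines a *threshold policy*. The slack in line 3 allows the influences to be estimated. Measuring many relevant leaves at once goes back to Baum and Smith [1997], who use a different relevance score.

**Algorithm 1: Threshold policy with parameters $r$ and $\tau$**

```
1  for t = 1, ..., r do
2      let I_i be the influence of each unmeasured leaf i,
           with the measured leaves fixed at their observed values
3      choose a set H_t of unmeasured leaves that contains every leaf
           with I_i > τ c_i, and no leaf with I_i < τ c_i / 2
4      measure all leaves in H_t
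5  return a move with the largest posterior mean of f_a
```

**Example 1.** *Move $\alpha$ has known utility $0.6$. Move $\beta$ is a MIN node over two fair 0/1 leaves of unit cost. Each leaf alone has zero VOI, so a myopic rule stops, although the pair has VOI $0.1$. Each leaf has influence $1/4$, so Algorithm 1 measures both whenever $\tau<1/4$.*

**Theorem 1.** *In the model of Section 2.1, let $M>0$, $r\ge1$ and $\tau=4\sigma/\sqrt{3M}$. Every threshold policy with these parameters has cost at most $M$. Its value $V_r$ satisfies the following for every $B>0$.*

*(a)* $\displaystyle OPT(B)-V_r\le\sqrt6\,\sigma\Big(\frac{\sqrt B}{r}+\frac{B}{\sqrt M}\Big).$

*(b) For every $\theta\in(0,1]$,*
$$OPT(B)-V_r\le\sigma\Big(\frac{\theta\sqrt{6B}}{r}+\Big(\frac{8B^3}{M}\Big)^{\theta/8}\Big).$$

*(c) Every one-batch policy of cost at most $B$ has value at most $V_1+\sqrt6\,\sigma B/\sqrt M$.*

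**Corollary 1.** *Let $0<\epsilon\le1$. A threshold policy has value at least $OPT(B)-\epsilon\sigma$ in each of these cases:*

*(i) $r\ge5\sqrt B/\epsilon$ and $M=24B^2/\epsilon^2$;*

*(ii) $r\le5\sqrt B/\epsilon$ and $M=8B^3(2/\epsilon)^{40\sqrt B/(\epsilon r)}$.*

Proof: Use (a) for (i), and (b) with $\theta=\epsilon r/(5\sqrt B)$ for (ii). In both cases each of the two terms is at most $\epsilon\sigma/2$. □

Part (c) addresses the original batch selection problem. With a quadratically larger budget, a single threshold batch nearly matches the best batch.

To prove Theorem 1, we compare one round with a sequential policy. We split the leaves into the *heavy* ones, which the round measures, and the *light* ones. Light leaves are handled by the hybrid argument of O'Donnell *et al.* [2005], strengthened by hypercontractivity and interpolation. For heavy leaves we run a hybrid argument in the opposite order. This charges each round to an account that depends on the sequential policy's own measurements and totals only $O(\sigma\sqrt B)$. The bound on that account adapts an argument of O'Donnell and Servedio [2007].

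In Sections 3.1 and 3.2, fix a deterministic sequential policy $\pi$. Let $A=A(U)$ be its move, and let $Q_i=Q_i(U)$ indicate that it measures leaf $i$. Note that $Q_i$ does not depend on $U_i$. Put
$$\delta_i=EQ_i,\qquad b=\sum_ic_i\delta_i,\qquad v=\operatorname{Var}F.$$
Partition the leaves into $H$ and $L$, with $I_i\le\tau c_i$ for all $i\in L$. For $\theta\in[0,1]$, let $U'_H$ be a $\theta$-noisy copy of $U_H$, and let $Y_L$ be an independent uniform vector. Define
$$E_0=Ef_A(U_H,U_L),\qquad E_1=Ef_A(U'_H,U_L),\qquad E_2=Ef_A(U'_H,Y_L).$$
In all three, $A$ is the move chosen on the original input $U$. Thus $E_0$ is the value of $\pi$. Since $Y_L$ is independent of $(A,U'_H)$ and $U'_H$ is uniform,
$$E_2\le E\max_aE[f_a\mid U_H]. \tag{4}$$
The right side is the value of measuring $H$. It remains to bound $E_0-E_1$ and $E_1-E_2$.

### 3.1 HEAVY LEAVES

Define
$$\varphi(x)=\sum_{j\ge1}\big(\mathbf 1\{x>1-2^{-j}\}-\mathbf 1\{x<2^{-j}\}\big).$$
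This is the signed length of the first run of equal digits of $x$. For uniform $x$ we have $P(|\varphi|=j)=2^{-j}$, so $E\varphi=0$ and $E\varphi^2=6$.

**Lemma 1.** *Let $h\in L^2[0,1]$ be nondecreasing, let $x$ be uniform, and let $x'$ be a $\theta$-noisy copy of $x$. Then*
$$E|h(x)-h(x')|\le\theta\,E[\varphi(x)h(x)].$$
*In particular, $E[\varphi h]\ge0$.*

Proof: Both sides are integrals, over $y$, of the same expressions for the level indicators $\mathbf 1\{h>y\}$. For the right side this uses $E\varphi=0$. So it suffices to treat $h(x)=\mathbf 1\{x>t\}$.

Apply the noise one digit at a time. Every intermediate number is uniform, and digit $j$ is flipped with probability $\theta/2$. Flipping digit $j$ exchanges pairs of points at distance $2^{-j}$. The lower points of the pairs that straddle $t$ have measure at most $\min(2^{-j},t,1-t)$, and so do the upper points. Hence
$$P(h(x)\ne h(x'))\le\theta\sum_{j\ge1}\min(2^{-j},t,1-t).$$
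The $j$th term of $\varphi$ has integral exactly $\min(2^{-j},t,1-t)$ over $[t,1]$. So the right side equals $\theta E[\varphi h]$. □

**Lemma 2.** $\displaystyle E_0-E_1\le\theta\sum_{i\in H}E[Q_i\,\varphi(U_i)\,F(U)].$

Proof: Put $U'_L=U_L$. Let $i_1,\dots,i_N$ be the leaves that $\pi$ measures on $U$, in order. Let $Z^k$ agree with $U$ on $i_1,\dots,i_k$ and with $U'$ elsewhere.

Then $Ef_A(Z^0)=E_1$. Given the whole run, $A$ is fixed, and the unmeasured coordinates of $U'$ are independent and uniform, just like those of $U$. Hence $Ef_A(Z^N)=E_0$. By Eq. 1,
$$E_0-E_1\le E\sum_{k\le N}|F(Z^k)-F(Z^{k-1})|.$$

Condition on the first $k-1$ measurements. They determine whether $k\le N$ and, if so, the leaf $i=i_k$. The pairs $(U_j,U'_j)$ at the remaining leaves keep their prior distribution.

If $i\in L$, the $k$th term is zero. If $i\in H$, then $Z^k$ and $Z^{k-1}$ differ only in that one has $U_i$ and the other has $U'_i$. Fix their other coordinates and apply Lemma 1. The conditional expectation of the $k$th term is at most that of $\theta\varphi(U_i)F(Z^k)$.

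Under this conditioning, $Z^k$ has the same distribution as $U$, and both have $i$th coordinate $U_i$. We may therefore replace $F(Z^k)$ by $F(U)$. Summing over $k$ proves the lemma. □

### 3.2 LIGHT LEAVES

Write $u(\rho)=E_1-E_2$ as a function of $\rho=1-\theta$.

**Lemma 3.**

*(a) $u(0)\le\tau b$. If $\pi$ measures a fixed set of leaves, then also $u(1)\le\tau b$.*

*(b) For $\theta\in(0,1]$,*
$$|u(1-\theta)|\le\big(\tfrac43\tau^2b^3\big)^{\theta/8}\,v^{1/2-\theta/8}.$$

Proof: For $i\in L$, let $d_i(y)=E[Q_i\mid U_H=y]$, and let $e_i(y)$ be the influence of $i$ on the function $F(y,\cdot)$. Then $Ed_i=\delta_i$ and $Ee_i=I_i$.

**Step 1: a hybrid bound.** We claim that
$$|u(\rho)|\le\sum_{i\in L}E[d_i(U_H)\,e_i(U'_H)]. \tag{5}$$
Condition on $U_H=y$ and $U'_H=y'$. Let $j_1,\dots,j_K$ be the light leaves that $\pi$ measures, in order. Let $W^k$ agree with $Y_L$ on $j_1,\dots,j_k$ and with $U_L$ elsewhere.

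Then $W^0=U_L$, while $W^K$ is uniform and independent of the run. So the conditional version of $u(\rho)$ is $E[f_A(y',W^0)-f_A(y',W^K)]$.

Given the first $k-1$ light measurements, $W^{k-1}$ is uniform, and $W^k$ is obtained from it by redrawing coordinate $j_k$. By Eq. 1, this step contributes at most $e_{j_k}(y')$ in conditional expectation. Summing over $k$ gives $\sum_{i\in L}d_i(y)e_i(y')$, which proves Eq. 5.

If $\rho=0$, the two factors in Eq. 5 are independent. If $\pi$ measures a fixed set, each $d_i$ is constant. In either case the bound equals $\sum_{i\in L}\delta_iI_i\le\tau b$. This proves (a).

**Step 2: small $\rho$.** Apply Eq. 3 to $F(y,\cdot)$ and average over $y$. This gives
$$\sum_{i\in L}\|e_i\|_2^2\le\tfrac43v.$$
Since $0\le d_i\le1$, we have $\|d_i\|_{4/3}\le\delta_i^{3/4}$. By Hölder's inequality and $c_i\ge1$,
$$\|e_i\|_{4/3}\le I_i^{1/2}\|e_i\|_2^{1/2}\le\tau^{1/2}c_i^{3/4}\|e_i\|_2^{1/2}.$$
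For $0\le\rho\le1/3$, apply hypercontractivity to each term of Eq. 5, and then Hölder's inequality to the sum:
$$|u(\rho)|\le\tau^{1/2}\sum_{i\in L}(c_i\delta_i)^{3/4}\|e_i\|_2^{1/2}\le\big(\tfrac43\tau^2b^3v\big)^{1/4}=:\eta. \tag{6}$$

**Step 3: all $\rho$.** Let $g_a=\mathbf 1\{A=a\}$. Expand $g_a$ and $f_a$ in the Fourier–Walsh basis, which is indexed by finite sets $S$ of digits. Let $k(S)$ count the digits of $S$ that belong to heavy leaves. Then
$$u(\rho)=\sum_a\sum_S\rho^{k(S)}\,\hat g_a(S)\hat f_a(S),$$
where $S$ ranges over the sets containing a digit of some light leaf.

We have $\sum_a\operatorname{Var}g_a\le\sum_aEg_a=1$. By Cauchy–Schwarz and Eq. 2, the absolute values of the coefficients sum to at most $\sqrt v$. Hence $u$ extends to a continuous function on the closed complex unit disc, analytic inside, with $|u|\le\sqrt v$.

We now show that
$$|u(1-\theta)|\le\eta^{\theta/2}(\sqrt v)^{1-\theta/2}. \tag{7}$$
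If $\eta\ge\sqrt v$ or $1-\theta\le1/3$, this follows from $|u(1-\theta)|\le\min(\eta,\sqrt v)$. Otherwise put
$$z(w)=\frac{2+w+1/w}{12},\qquad s_0=\ln(5+\sqrt{24}),$$
so that $\cosh s_0=5$. The map $z$ sends the unit circle to $[0,1/3]$, and sends the annulus $1\le|w|\le e^{s_0}$ into the closed unit disc.

Choose $s\in[0,s_0]$ with $z(e^s)=1-\theta$. Then
$$6\theta=\cosh s_0-\cosh s\le\sqrt{24}\,(s_0-s).$$
Since $\sqrt{24}\,s_0<12$, this gives $1-s/s_0\ge\theta/2$. Apply the three-circles theorem to $u(z(w))$, with the bounds $\eta$ and $\sqrt v$. As $\eta<\sqrt v$, Eq. 7 follows. Substituting $\eta$ from Eq. 6 proves (b). □

### 3.3 SUMMING OVER THE ROUNDS

Proof of Theorem 1: Fix a sequential policy $\pi$ of cost at most $B$. Run it and the threshold policy on the same input $U$. Let $\mathcal F_0$ contain the random choices of both policies, drawn in advance. Let $\mathcal F_t$ also contain the $U_i$ measured by the threshold policy in rounds $1,\dots,t$.

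Given $\mathcal F_{t-1}$, the remaining $U_i$ are independent and uniform, and the move values remain monotone in them. With the known leaves supplied for free, $\pi$ is a deterministic policy on the remaining leaves. All the preceding bounds thus apply conditionally, with $H=H_t$.

**Cost.** Every $i\in H_t$ satisfies $c_i\le c_i^2\le4I_i^2/\tau^2$. By Eq. 3,
$$\sum_{i\in H_t}c_i\le\frac{16}{3\tau^2}\operatorname{Var}\big(E[F\mid\mathcal F_t]\,\big|\,\mathcal F_{t-1}\big). \tag{8}$$
The increments of the martingale $E[F\mid\mathcal F_t]$ are orthogonal. So the total expected cost is at most $16\sigma^2/(3\tau^2)=M$.

**One round.** Let $V_t=E\max_aE[f_a\mid\mathcal F_t]$. By Jensen's inequality, $V_t$ is nondecreasing in $t$. Let $u_t$, $b_t$ and $v_t$ be the conditional versions of $u$, $b$ and $v$ in round $t$. Then $Eb_t\le B$ and $Ev_t\le\sigma^2$. Eq. 4 and Lemma 2 give
$$\operatorname{value}(\pi)\le V_t+\theta J_t+Eu_t(1-\theta),\qquad J_t=E\sum_{i\in H_t}Q_i\varphi(U_i)F. \tag{9}$$

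**The heavy terms.** Let $R_i$ indicate that the threshold policy measures leaf $i$ in some round. Neither $R_i$ nor $Q_i$ depends on $U_i$. Conditioning on everything except $U_i$, Lemma 1 gives $E[(1-R_i)Q_i\varphi(U_i)F]\ge0$. The batches are disjoint, so
$$\sum_{t=1}^rJ_t=\sum_iE[R_iQ_i\varphi(U_i)F]\le E\Big[F\sum_iQ_i\varphi(U_i)\Big].$$
Listed in the order in which $\pi$ measures them, the terms $\varphi(U_i)$ are martingale differences with conditional variance 6. The expected number of terms is at most $B$. Their sum therefore has mean zero and variance at most $6B$. By Cauchy–Schwarz,
$$\sum_{t=1}^rJ_t\le\sigma\sqrt{6B}. \tag{10}$$

**The light terms.** Lemma 3(a) gives
$$Eu_t(0)\le\tau B\le\sqrt6\,\sigma B/\sqrt M.$$
In Lemma 3(b), the exponents of $b$ and $v$ are nonnegative and sum to less than 1. That bound is thus increasing and jointly concave in $(b,v)$. Jensen's inequality yields
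$$Eu_t(1-\theta)\le\sigma\Big(\frac{4\tau^2B^3}{3\sigma^2}\Big)^{\theta/8}=\sigma\Big(\frac{64B^3}{9M}\Big)^{\theta/8}\le\sigma\Big(\frac{8B^3}{M}\Big)^{\theta/8}.$$

Now average Eq. 9 over $t=1,\dots,r$, using $V_t\le V_r$ and Eq. 10. Taking $\theta=1$ with the first light bound proves (a). The second light bound proves (b). For (c), take $t=1$ and $\theta=0$ in Eq. 9, and use the second statement of Lemma 3(a). □

## 4 THE EXPONENT IS OPTIMAL

Hellerstein *et al.* [2022] used a formula that encodes a branching process to separate adaptive from non-adaptive evaluation. We combine a critical version of their construction with a standard round-elimination argument.

**Theorem 2.** *Let $B\ge136$ and $D=\lfloor\sqrt{B/136}\rfloor$. There is a MIN-MAX tree with two root moves and unit costs, in which one leaf has known utility $1/2$ and all other leaves are fair 0/1 coins, with the following property. For every $r\ge1$, every $r$-batch policy of value at least $OPT(B)-0.03$ has cost greater than $10^{-4}\,2^{\lfloor D/r\rfloor}$.*

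Proof: Take a forest of $K=4D$ complete binary trees of height $17D$. Each edge $e$ has a fair coin $X_e$, and is *open* if $X_e=1$. Let $\beta$ indicate that some root has an open path to the bottom level.

This is the value of a MIN-MAX tree whose leaves are the coins. Each vertex takes the maximum over its two child edges. Each edge takes the minimum of its coin and the value of its lower endpoint, except that a bottom edge is just its coin. A MAX node joins the $K$ roots. The two moves are $\beta$ and a leaf $\alpha$ of utility $1/2$.

**A sequential policy.** Call an edge *live* if all edges above it are open. Each level has $2K$ live edges in expectation. Measuring the live edges from the top down determines $\beta$, at cost $2K\cdot17D=136D^2\le B$. Hence $OPT(B)\ge E\max(1/2,\beta)$.

**The first $D$ levels are not enough.** Let $p$ be the probability that $\beta=1$ given the first $D$ levels. Let $Z$ count the vertices at depth $D$ that are joined to a root by open paths. Then $Z$ is generation $D$ of $K$ independent branching processes with offspring mean 1 and variance $1/2$. So $EZ=K$ and $\operatorname{Var}Z=KD/2=2D^2$. By Chebyshev's inequality, $K/2\le Z\le3K/2$ with probability at least $1/2$.

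Let $s_j$ be the probability that one process survives $j$ levels. Then $s_0=1$ and $s_{j+1}=s_j-s_j^2/4$, so
$$\frac1{s_{j+1}}-\frac1{s_j}=\frac1{4-s_j}\in\Big[\frac14,\frac13\Big].$$
There are $4K$ levels below depth $D$, and $1+K\le1/s_{4K}\le1+4K/3$. Since $K\ge4$, on the event above we get
$$0.22<e^{-3/2}\le(1-s_{4K})^Z=1-p\le e^{-6/19}<0.73.$$
Therefore
$$E\max(\tfrac12,\beta)-E\max(\tfrac12,p)=\tfrac12E\min(p,1-p)\ge0.055. \tag{11}$$

**A batch advances only $\ell$ levels.** Put $\ell=\lfloor D/r\rfloor$, and consider an $r$-batch policy of cost at most $10^{-4}2^\ell$. Make it stop and choose $\alpha$ whenever its next batch would bring its total above $2^\ell/100$ measurements. By Markov's inequality, this changes its value by at most $0.01$.

Generate the input from two independent arrays $G$ and $G'$ of fair coins. Set $X_e=G_e$ if all edges above $e$ have $G$-value 1, and $X_e=G'_e$ otherwise. Revealing the levels in order shows that the $X_e$ are independent fair coins. The first case occurs exactly when $e$ is live, and both $\beta$ and $p$ are functions of $G$.

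Now simulate the policy with altered answers. In round $t$, answer $X_e$ for an edge at depth at most $t\ell$, and answer $G'_e$ for a deeper edge. The batch chosen in round $t$ of the simulation depends only on $G'$, the policy's random choices, and the first $(t-1)\ell$ levels of $G$.

An answer in round $t$ can be wrong only for a live edge deeper than $t\ell$. Such an edge needs $G$-value 1 on its $\ell$ ancestor edges at depths $(t-1)\ell+1,\dots,t\ell$. Given the batch, this has probability $2^{-\ell}$. There are at most $2^\ell/100$ measurements in all, so the simulated and real runs differ with probability at most $0.01$.

The move chosen in the simulation depends on $G$ only through its first $r\ell\le D$ levels. Its expected utility is thus at most $E\max(1/2,p)$. By Eq. 11, the original policy has value at most $OPT(B)-0.055+0.02<OPT(B)-0.03$. □

In this tree we may take $\sigma=1/2$. So for fixed $\epsilon\le0.06$ and $r\le5\sqrt B/\epsilon$, the worst-case cost of coming within $\epsilon\sigma$ of $OPT(B)$ using $r$ batches lies between
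$$10^{-4}\,2^{\lfloor D/r\rfloor}\qquad\text{and}\qquad B^3\,2^{O(\sqrt B/r)}.$$
In particular, the number of batches needed for cost polynomial in $B$ is $\Theta(\sqrt B/\log B)$.

## 5 USING THRESHOLD BATCHES IN MCTS

In MCTS, the leaves are the fringe of the current search tree, which we treat as fixed. In this section utilities lie in $[0,1]$, $\sigma=m/2$, $M\ge1$ and $0<\gamma<1$.

### 5.1 COMPUTING THE BATCHES

**Theorem 3.** *Given samplers for the leaf distributions, one can run an $r$-batch policy in time polynomial in the tree size, $r$, $M$ and $1/\gamma$, with the following guarantee. Its cost is at most $(1+\gamma)M$, and its value is at most $2\gamma$ below that of a threshold policy in Theorem 1.*

Proof: In each round, estimate each influence by averaging $\lceil6M\ln(4nr^2/\gamma)\rceil$ samples of the change in $F$ when that leaf is redrawn. The measured leaves are held fixed, and the others are sampled from their priors.

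Each sample lies in $[0,m]$, and $\tau^2=4m^2/(3M)$. By Hoeffding's inequality, all estimates in all rounds are accurate to $\tau/4$, except with probability $\gamma/(2r)$. Select the leaves whose estimate is at least $3\tau c_i/4$. When the estimates are accurate, this obeys line 3 of Algorithm 1.

By Eq. 8 and $0\le F\le m$, a valid batch never costs more than $M$. Stop if the selected batch would. At the end, estimate all posterior means to within $\gamma/2$, with failure probability at most $\gamma/2$, and pick the move with the best estimate.

Compare this with the threshold policy that uses the same samples but replaces any invalid batch by a valid one. The two measure the same leaves until an estimate fails. Failures add at most $\frac{\gamma}{2r}\cdot rM$ to the cost and remove at most $\gamma$ from the value. The final estimation error removes at most another $\gamma$. □

### 5.2 ROLLOUTS

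Now let all costs be 1, and suppose that only rollouts are available. Given $X$, rollouts are independent. A rollout from leaf $i$ lies in $[0,1]$, has mean $X_i$, and follows a known distribution determined by $i$ and $X_i$.

A sequential policy that uses $B$ rollouts in expectation has value at most $OPT(B)$, since a perfect measurement lets us simulate all rollouts from that leaf.

**Theorem 4.** *Let $k=\lceil2\gamma^{-2}\ln(4M/\gamma)\rceil$. For each threshold policy in Theorem 1, there is a policy that uses $r$ batches of rollouts, at most $kM$ rollouts in expectation, and has value at least $V_r-2\gamma$.*

Proof: When the threshold policy requests leaf $i$, perform $k$ rollouts from it. Draw $\tilde X_i$ from the posterior of $X_i$ given these rollouts, and report $\tilde X_i$ as the measurement. For the analysis, define $\tilde X_i$ in this way at every leaf. Then $\tilde X$ has the same distribution as $X$, so the bound on the number of rollouts follows from Theorem 1.

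Let $W$ agree with $\tilde X$ on the requested leaves and with $X$ elsewhere. Given the run, the unrequested leaves have their prior distribution in both $X$ and $\tilde X$. Hence $Ef_A(W)=Ef_A(\tilde X)=V_r$.

The variables $X_i$ and $\tilde X_i$ have the same joint distribution with the rollouts. Apply Hoeffding's inequality to the distance of each from the rollout average:
$$P(|X_i-\tilde X_i|>\gamma)\le4e^{-k\gamma^2/2}\le\gamma/M.$$
Whether leaf $i$ is requested is independent of $(X_i,\tilde X_i)$, and at most $M$ leaves are requested in expectation. So $\|W-X\|_\infty\le\gamma$, except with probability $\gamma$.

Maxima, minima and averages are 1-Lipschitz in this norm. Therefore $Ef_A(X)\ge V_r-2\gamma$. □

For fixed accuracy and fixed $m$, it follows that $O(\sqrt B)$ batches with $O(B^2\log B)$ expected rollouts in total match every sequential allocation of $B$ rollouts on the fringe.

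## 6 CONCLUSION

In game trees with independent leaves, batches can replace sequential measurement, up to an additive error. Good batches can be found without searching over subsets, because the influences of single leaves already account for conspiracies. At small fixed accuracy, the worst-case cost of using $r$ batches is exponential in $\sqrt B/r$, up to a polynomial factor in $B$.

Several questions remain. We have not shown that the polynomial factors, or the dependence on $\epsilon$, are optimal. Our guarantees do not cover correlated leaves or the choice of which nodes to expand. We have also not evaluated threshold batches empirically.

## References

[Baum and Smith, 1997] E. B. Baum and W. D. Smith. A Bayesian approach to relevance in game playing. *Artificial Intelligence*, 97:195–242, 1997.

[Blanc *et al.*, 2020a] G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. In *ITCS*, 2020. arXiv:1911.07375.

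[Blanc *et al.*, 2020b] G. Blanc, J. Lange, and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. In *ICML*, 2020. arXiv:2006.00743.

[Bourgain *et al.*, 1992] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77:55–64, 1992.

[Esfandiari *et al.*, 2021] H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021. arXiv:1911.03620.

[Friedgut, 1998] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35, 1998.

[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56:13–20, 1960.

[Hay *et al.*, 2012] N. Hay, S. Russell, D. Tolpin, and S. E. Shimony. Selecting computations: theory and applications. In *UAI*, pages 346–355, 2012.

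[Hellerstein *et al.*, 2022] L. Hellerstein, D. Kletenik, N. Liu, and R. T. Witter. Adaptivity gaps for the stochastic Boolean function evaluation problem. arXiv:2208.03810, 2022.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[O'Donnell and Servedio, 2007] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37:827–844, 2007.

[O'Donnell *et al.*, 2005] R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005. arXiv:cs/0508071.

[Russell and Wefald, 1991] S. Russell and E. Wefald. *Do the Right Thing: Studies in Limited Rationality*. MIT Press, 1991.

[Sezener and Dayan, 2020] E. Sezener and P. Dayan. Static and dynamic values of computation in MCTS. In *UAI*, 2020. arXiv:2002.04335.

[Shperberg *et al.*, 2017] S. S. Shperberg, S. E. Shimony, and A. Felner. Monte-Carlo tree search using batch value of perfect information. In *UAI*, 2017.
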